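# An Arrow That Comes Back: How Much of SAM's Second Backward Pass Can a Trajectory Replace?

Claude

*Autonomous unpublished manuscript*

## Abstract

FedGMT avoids the second backward pass of sharpness-aware minimization (SAM) by consulting a compressed record of past updates. We ask how many second passes such a record can be worth. The answer is set by the order of the data. Suppose $n$ batches are visited for $E$ epochs, with one backward pass per visit. Let $D_k$ be the largest number of batches among which no $k+1$ appear in the same relative order in every epoch. A linear summary that carries $k$ vectors between epochs can recover SAM's correction on exactly $D_{k(E-1)}$ batches. In high dimension, no algorithm carrying $b$ bits per parameter is worth more than $D_{6b(E-1)}$ second passes, even with extra forward passes. For two epochs, the whole correction therefore costs $n$ vectors in a fixed order, about $2\sqrt n$ under seeded reshuffling, and one if the second epoch runs backwards. The construction gives `FedRewind`, which matches the local update of FedSAM to leading order with half its backward passes.

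## 1. Introduction

SAM (Foret et al., 2021) computes the gradient of a batch, perturbs the model along it, and differentiates the same batch again. As a local optimizer it improves federated learning (Qu et al., 2022; Caldarola et al., 2022), but it doubles the clients' work. Li et al. (2025) propose FedGMT, which replaces the second backward pass by a forward pass through an exponential moving average (EMA) of global models. They argue that one old update is an unreliable guide, whereas the EMA contains all past updates.

This argument raises two questions. ① The EMA contains the past updates only as a sum. Can one vector supply the different perturbations that many batches need? ② If not, can a better summary or more forward passes do so? Convergence theorems for the training loss do not decide either question, because plain SGD satisfies them too.

One might expect that $k$ stored vectors can serve only $k$ batches per epoch. We show that this is right for a fixed order and can be wrong by a factor $n$ for other orders. Our contributions are the following.

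- We determine the exact number of batches that a linear trajectory summary can serve, for every schedule. Serving all of them takes exactly $\lceil \ell/(E-1)\rceil$ vectors, where $\ell$ is the length of the longest common subsequence of the epoch orders.
- We show that the same law holds, up to a logarithmic factor in memory, for arbitrary adaptive algorithms and approximate recovery.
- We give `FedRewind`, a single-backward local optimizer with SAM's leading-order effect. We also quantify the cost of not knowing the next shuffle and of having no scratch memory.

## 2. A Closer Look at Trajectory-based Algorithms

This section defines the quantity that the second pass computes and the algorithms that try to avoid it. Related work is discussed in Appendix B.

### 2.1. Preliminaries

**Local training.** A client holds $n$ batches with losses $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$. It receives a model $w$ and runs $E\ge2$ epochs, each visiting every batch once. We write $i<_e j$ if $i$ precedes $j$ in epoch $e$. Unless stated otherwise, the orders are known in advance, as with a seeded shuffle.

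**The SAM correction.** Put $g_j=\nabla f_j(w)$, $v_j=g_j/\|g_j\|$ and $A_j=\nabla^2f_j(w)$. SAM's second pass returns $\nabla f_j(w+\rho v_j)=g_j+\rho A_jv_j+O(\rho^2)$. Over an epoch, its contribution is $\rho$ times

$$
h=\sum_{j=1}^nA_jv_j=\nabla\sum_{j=1}^n\|\nabla f_j(w)\|. \tag{1}
$$

The gradient norm in (1) is the first-order sharpness measure from which FedGMT is derived (Li et al., 2025, Eq. (5)).

Two other readings of $f_j$ are useful. It can be the loss of a cohort of clients, in which case the orders form the participation schedule. It can also be the scalar output of a network on example $j$. Then per-example SAM perturbs along $\pm v_j$, and the gradient of any loss of the output, including FedGMT's trajectory loss, is a computable multiple of $\nabla f_j$.

**Chains.** Write $i\prec j$ if $i<_ej$ for every $e$. A *chain* is a set totally ordered by $\prec$, that is, a common subsequence of the epochs. An *antichain* contains no comparable pair. Let $\ell$ be the largest size of a chain, and let $D_k$ be the largest size of a set containing no chain of size $k+1$.

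Such a set splits into $k$ antichains: group its elements by the length of the longest chain in the set ending at each. We also use the theorem of Greene and Kleitman (1976):

$$
D_k=\min_{\mathcal P}\sum_{\mathcal C\in\mathcal P}\min\{|\mathcal C|,k\}, \tag{2}
$$

where $\mathcal P$ ranges over the partitions of the batches into chains.

### 2.2. Rethinking Single-Backward Algorithms

*Table 1. Substitutes for the second backward pass.*

| Method | Summary of the past | Extra forward passes |
|---|---|---|
| FedLESAM (Fan et al., 2024) | difference of two global models | none |
| MSAM (Becker et al., 2024) | momentum | none |
| MESA (Du et al., 2022), FedGMT | EMA model | one |
| ZO-SAM (Ji et al., 2026) | none | several |
| `FedRewind` | signed sums of normalized gradients | none |

Every summary in Table 1 is a linear combination of past gradients. To leading order near $w$, it is a combination of $v_1,\dots,v_n$, which we identify with its coefficient vector in $\mathbb R^n$. Let $\mathbf 1_j$ be the coefficient vector of $v_j$, and let $j_t$ be the batch visited at step $t$.

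**Definition 2.1** (Linear summary). A linear summary is a sequence of subspaces of $\mathbb R^n$ with $V_0=\{0\}$ and $V_t\subseteq V_{t-1}+\mathbb R\mathbf 1_{j_t}$. It has *size $k$* if $\dim V_t\le k$ at each boundary between epochs. It is *streaming* if this bound holds at every step. It *serves* batch $j$ if

$$
\mathbf 1_j\in\sum_{t:\,j_t=j}V_{t-1}.
$$

The last condition has a direct meaning. A backward pass at $w+\rho x$ sees $A_j$, to first order, only through $A_jx$. To obtain $A_jv_j$, the offsets $x$ used on batch $j$ must have $v_j$ in their span.

To cover nonlinear summaries and approximate answers we count bits, since one real number can encode arbitrarily much.

**Definition 2.2** (General algorithm). A *$(b,q)$-algorithm* makes at most $q$ forward passes (values of $f_j$) and one backward pass (a gradient of $f_j$) on each visit to $j$, at adaptively chosen points. It carries $bd$ bits from each epoch to the next, where $b\ge1$ is an integer. Its queries depend only on these bits, a random seed, the schedule, and the responses so far in the current epoch. It outputs an estimate $\hat h$.

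In the scalar-output reading, FedGMT in fixed precision is such an algorithm, with $q=2$ and constant $b$.

**Motivation:** The vector $v_j$ need not be in memory when batch $j$ is visited. Visit three batches in the order $1,2,3$, with offsets $0,\ v_1,\ v_1+v_2$. Then visit $3,2,1$, with offsets $v_1+v_2+v_3,\ v_1+v_2,\ v_1$. One running sum produces all six offsets, and the two offsets of batch $j$ differ by exactly $v_j$.

## 3. Proposed Method: FedRewind

### 3.1. Rewinding the Trajectory

For two epochs, an antichain is a set visited in opposite orders. The example above therefore applies to each antichain separately. Algorithm 1 keeps one running sum for each. The server averages the returned models as in FedSAM.

**Algorithm 1** `FedRewind` (client update, two epochs)

**Input:** model $w$, two orders, learning rate $\eta$, radius $\rho$.

1. Let $c(j)$ be the length of the longest chain ending at $j$.
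2. Set $y=w$ and $z_1=\dots=z_\ell=0$.
3. For $e=1,2$, and for each $j$ in the order of epoch $e$:
   - $p=\nabla f_j\big(y+(-1)^e\,2\rho\, z_{c(j)}\big)$;
   - $y\leftarrow y-\eta p$;
   - $z_{c(j)}\leftarrow z_{c(j)}-(-1)^e\,p/\|p\|$.
4. Return $y$.

### 3.2. Extension to Any Number of Epochs

Let $\mathcal S$ contain no chain longer than $k(E-1)$. Split it into $k(E-1)$ antichains, and assign $k$ of them to each boundary between epochs.

Consider an antichain $\mathcal A$ assigned to the boundary before epoch $e^*$. Compute $z=\sum_{i\in\mathcal A}v_i$ in epoch $e^*-1$, and carry it across that boundary only. For $j\in\mathcal A$, every other $i\in\mathcal A$ precedes $j$ in some epoch. Let $s_j^e$ be the sum of $v_i$ over those $i$ for which $e$ is the first such epoch. This sum is available when $j$ is reached in epoch $e$. Choose offsets $x_j^e$ and weights $\kappa_j^e$ by

$$
(x_j^e,\kappa_j^e)=
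\begin{cases}
(s_j^e,\,-1), & e\ne e^*,\\[2pt]
\big((z-s_j^e)/(E-1),\ E-1\big), & e=e^*.
\end{cases}
$$

Then

$$
\sum_e\kappa_j^e=0,\qquad \sum_e\kappa_j^ex_j^e=z-\sum_es_j^e=v_j. \tag{3}
$$

Thus $\sum_e\kappa_j^e\nabla f_j(w+\rho x_j^e)=\rho A_jv_j+O(\rho^2)$. For $E=2$, the offsets are running sums and the construction is streaming. For $E\ge3$, it may use scratch memory within an epoch.

### 3.3. Optimality Analysis

**Assumption 3.1** (Regularity). For some $L\ge1$ and every $j$, the Hessian $\nabla^2f_j$ is $L$-Lipschitz and has operator norm at most $L$. Moreover, $1/L\le\|g_j\|\le L$.

No similarity between batches or clients is assumed. The proofs are in Appendices C and D.

**Theorem 3.2** (FedRewind matches SAM). *Under Assumption 3.1, there is a $C$, polynomial in $n$ and $L$ and independent of $d$, with the following property. Run SGD, SAM and Algorithm 1 from $w$ on the same two orders, with $\eta+\rho\le1/C$. Then the outputs of SAM and Algorithm 1 both lie within $C\eta\rho(\eta+\rho)$ of*

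$$
y^{\rm SGD}-2\eta\rho\,h.
$$

**Theorem 3.3** (Linear summaries). *A set of batches can be served by a linear summary of size $k$ if and only if it contains no chain longer than $k(E-1)$. Hence the maximum number served is $D_{k(E-1)}$, and the least size that serves every batch is $\lceil\ell/(E-1)\rceil$.*

For general algorithms we use the *Gaussian model*

$$
f_j(w+x)=\langle g_j,x\rangle+\tfrac12x^\top A_jx.
$$

Here $g_j\sim N(0,I/d)$, and $A_j$ is $\sqrt{2/(d+1)}$ times a standard Gaussian in the space of symmetric matrices with the Frobenius inner product. All these variables are independent. Then $\mathbb E\|A_jv_j\|^2=1$ and $\mathbb E\|h\|^2=n$. Define the *worth* of an algorithm as

$$
W=n-\mathbb E\|\hat h-h\|^2.
$$

Summing the exact corrections of $R$ batches gives $W=R$, so worth is measured in second backward passes.

**Theorem 3.4** (General algorithms). *The following statements hold for every schedule.*

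*(a) Let $k\ge1$ and $0<\varepsilon<1$, and let $\mathcal S$ contain no chain longer than $k(E-1)$. Some $(b,0)$-algorithm with $b=O(k\log(nEL/\varepsilon))$ satisfies $\|\hat h-\sum_{j\in\mathcal S}A_jv_j\|\le\varepsilon$ under Assumption 3.1. In particular, $b=O(k\log(nE))$ achieves $W\ge D_{k(E-1)}-1/n$ for all large $d$.*

*(b) Every $(b,q)$-algorithm satisfies*

$$
W\le D_{6b(E-1)}+\frac{8nE(q+1)}{d}. \tag{4}
$$

*This holds even if its final output may use all responses from all epochs.*

**Corollary 3.5** (Worst-case memory). *Fix the schedule and $q$, and let $d$ be large. The least $b$ that guarantees $\|\hat h-h\|\le1/2$ on every instance satisfying Assumption 3.1 with $L=3$ obeys*

$$
\frac{\ell}{6(E-1)}\le b\le O\!\left(\Big\lceil\frac{\ell}{E-1}\Big\rceil\log(nE)\right).
$$

**Remark 3.6.** Forward passes enter (4) only through $nEq/d$. In high dimension, the extra forward pass of FedGMT therefore leaves the bound essentially unchanged, whatever teacher or loss it is used with.

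## 4. Evaluation on Common Schedules

### 4.1. Fixed, Reversed and Reshuffled Orders

A fixed order has $\ell=n$, and a reversed pair has $\ell=1$. For two independent uniform orders, $\ell=(2+o(1))\sqrt n$ in probability (Logan and Shepp, 1977; Vershik and Kerov, 1977). For any fixed number $E$ of such orders, $\ell/n^{1/E}$ tends in probability to a positive constant (Bollobás and Winkler, 1988). Theorem 3.3 now gives the first four rows of Table 2.

*Table 2. Memory needed for the whole SAM correction. Tildes hide logarithmic factors.*

| Schedule | Memory |
|---|---|
| Fixed order | $\lceil n/(E-1)\rceil$ vectors |
| Second epoch reversed | one vector |
| Reshuffled, $E=2$ | $(2+o(1))\sqrt n$ vectors |
| Reshuffled, fixed $E$ | $\Theta_E(n^{1/E})$ vectors |
| Reshuffled, $E=2$, next order hidden | $\tilde\Theta(n)$ bits per parameter |
| Reshuffled, fixed $E$, streaming linear summary | $\tilde\Theta_E(\sqrt n)$ vectors |

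Under reshuffling, a union bound gives

$$
\Pr(\ell\ge E)\le\binom nE(E!)^{1-E}\le(n/E!)^E.
$$

So once $E!\ge2n$, one carried vector serves every batch with probability at least $1-2^{-E}$. This takes about $\ln n/\ln\ln n$ epochs, against $n+1$ in a fixed order.

### 4.2. Further Analysis

The last two rows of Table 2 follow from the next two theorems, which are proved in Appendix E.

**Impact of knowing the shuffle.** With two epochs, the gain from reshuffling depends on drawing the second order early.

**Theorem 4.1.** *Let $E=2$. Suppose the second order is uniformly random and is revealed only after the carried bits have been fixed. Then every $(b,q)$-algorithm has*

$$
W\le6b(1+\ln n)+16n(q+1)/d.
$$

Storing individual gradients matches this up to logarithmic factors. Knowing the seed thus reduces the memory for the whole correction from about $n$ vectors to about $\sqrt n$.

**Impact of scratch memory.** Without scratch memory, further epochs do not improve the exponent $1/2$.

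**Theorem 4.2.** *Let $n\ge3$, and let the $E$ orders be independent and uniform. With probability at least $1-n^{-3}$, every streaming linear summary of size $k$, even one designed for these orders, serves at most*

$$
12E^44^E\,k\sqrt{n\ln n}
$$

*batches.*

The streaming construction on the first two epochs supplies the matching bound in Table 2.

## 5. Conclusion

A trajectory summary can replace SAM's second backward pass, at a memory price set by the longest common subsequence of the epoch orders. The price is exact for linear summaries and tight up to a logarithm for all algorithms.

The results concern the leading-order correction near a given model, with access through values and gradients. They do not rule out gains from noisy estimates averaged over long training, or from strongly correlated batches. In particular, they do not dispute the reported accuracy of FedGMT. We have not tested `FedRewind` experimentally, and its error constant grows with $n$. For $E\ge3$, extending Theorem 4.2 to nonlinear summaries and approximate recovery remains open.

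# Appendix

## A. Table of Notations

| Symbol | Meaning |
|---|---|
| $n,E,d$ | numbers of batches, epochs and parameters |
| $g_j,v_j,A_j$ | gradient, normalized gradient and Hessian of batch $j$ at $w$ |
| $h,W$ | SAM correction, worth of an algorithm |
| $\ell,D_k$ | longest chain, largest size of a set with no chain longer than $k$ |
| $k,b,q$ | carried vectors, carried bits per parameter, forward passes per visit |
| $P_X$ | orthogonal projector onto $X$ |

## B. Related Work

The methods in Table 1 and EMASAM (Ratchatorn and Tanaka, 2026) each propose a particular substitute for the second pass. We know of no earlier bound on what the best bounded-memory substitute can recover. Ahn et al. (2024) give upper bounds for finding flat minima, and their faster algorithm differentiates the same example twice.

The closest antecedent of our construction is Smith et al. (2021). They show that shuffled SGD penalizes squared batch-gradient norms in expectation, with strength tied to the learning rate. They also observe that a reversed second epoch cancels the order-dependent term, which is the mechanism behind our case $\ell=1$. Rajput et al. (2022) use reversal to accelerate convergence. Our results cover every schedule, allow an independent SAM radius, and provide converses.

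Several proof devices have known origins. Storing one sum per antichain and bounding along chains parallel the clique-cover scheme and the acyclic-subgraph bound in index coding (Bar-Yossef et al., 2011). Gaussian conditioning is standard in matrix query bounds (Simchowitz et al., 2018). The maximal inequality in Lemma D.3 is of the kind used to control selection bias (Russo and Zou, 2016). Cutting a computation into segments, as in Theorem 4.2, comes from branching-program lower bounds (Borodin et al., 1993).

## C. Proofs of Theorems 3.2, 3.3 and 3.4(a)

In the error estimates of this appendix, $O(\cdot)$ hides factors polynomial in $n,E,L$ and independent of $d$. We repeatedly use

$$
\left\|\frac{p}{\|p\|}-v_j\right\|\le\frac{2\|p-g_j\|}{\|g_j\|}\le2L\|p-g_j\|. \tag{5}
$$

### C.1. Proof of Theorem 3.2

Both SAM and Algorithm 1 have the form $y_{t+1}=y_t-\eta\nabla f_{j_t}(y_t+o_t)$, with $\|o_t\|\le4n\rho$. Let $\bar y_t$ be the SGD iterates. Smoothness gives

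$$
\|y_{t+1}-\bar y_{t+1}\|\le(1+\eta L)\|y_t-\bar y_t\|+4nL\eta\rho,
$$

$$
\|\bar y_{t+1}-w\|\le(1+\eta L)\|\bar y_t-w\|+\eta L.
$$

For $\eta\le1/(2nL)$, it follows that $y_t-\bar y_t=O(\eta\rho)$ and $\bar y_t-w=O(\eta)$ over all $2n$ steps. Every query is thus within $O(\eta+\rho)$ of $w$. For large enough $C$, the returned gradients are nonzero. By (5), each normalized gradient of $f_j$ equals $v_j+O(\eta+\rho)$.

The Hessians are Lipschitz, so

$$
\nabla f_{j_t}(y_t+o_t)-\nabla f_{j_t}(\bar y_t)=A_{j_t}o_t+O(\rho(\eta+\rho)).
$$

Summing over the steps gives

$$
y^{\rm out}=y^{\rm SGD}-\eta\sum_jA_j\sum_{t:\,j_t=j}o_t+O(\eta\rho(\eta+\rho)).
$$

It remains to show that the two offsets of batch $j$ sum to $2\rho v_j+O(\rho(\eta+\rho))$. For SAM this is immediate.

For Algorithm 1, the class $\{i:c(i)=c(j)\}$ is an antichain, so it is visited in opposite orders. Up to $O(\eta+\rho)$, its running sum on reaching $j$ is $\sum_{i<_1j}v_i$ in the first epoch and $v_j+\sum_{i<_1j}v_i$ in the second. Both sums are over the class. These are multiplied by $-2\rho$ and $2\rho$ respectively, which proves the claim. ∎

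### C.2. Proof of Theorem 3.3

Sufficiency is the construction in Section 3.2.

For necessity, let $Z$ be the sum of the subspaces held at the $E-1$ boundaries, so $\dim Z\le k(E-1)$. When $j$ is reached in epoch $e$, the current subspace lies in $Z+\operatorname{span}\{\mathbf 1_i:i<_ej\}$.

If $j$ is served, some $u_j\in Z$ therefore differs from $\mathbf 1_j$ only at coordinates that precede $j$ in some epoch. In particular,

$$
u_j(j)=1,\qquad u_j(i)=0\quad\text{for all } i\succ j.
$$

On a chain of served batches, these vectors form a triangular matrix with unit diagonal. They are linearly independent, so the chain has at most $\dim Z$ elements. ∎

### C.3. Proof of Theorem 3.4(a)

Run the construction of Section 3.2, replacing each $v_i$ by the normalized gradient returned for $i$ in the relevant epoch. Keep one further vector that accumulates the responses with weights $\kappa_j^e$. Round every stored vector to the grid $(\rho^2/\sqrt d)\mathbb Z^d$, which moves it by at most $\rho^2/2$.

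Each offset is a combination of at most $2n$ unit vectors with coefficients of magnitude at most one, plus rounding errors. Hence all queries lie within $O(\rho)$ of $w$. By (5), the actual offsets are $x_j^e+O(\rho)$, and the responses are

$$
g_j+\rho A_jx_j^e+O(\rho^2).
$$

By (3), the accumulator divided by $\rho$ equals $\sum_{j\in\mathcal S}A_jv_j+O(\rho)$. Choose $\rho=\varepsilon/\mathrm{poly}(n,E,L)$.

The $k+1$ carried vectors lie in a ball of radius $Q=\mathrm{poly}(n,E,L)$. The unit ball has volume at most $(2\pi\mathrm e/d)^{d/2}$, so this ball contains at most $(7Q/\rho^2)^d$ grid points. This gives the stated $b$.

In the Gaussian model, Assumption 3.1 holds with $L=3$ with probability tending to one as $d\to\infty$, since $\|g_j\|\to1$ and $\|A_j\|\to2$ in probability. Let the algorithm output zero if a stored vector leaves its ball. Its output is then bounded independently of $d$. Also $\mathbb E\|h\|^4\le3n^2$, so the exceptional event contributes $o(1)$ to the mean squared error. Hence

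$$
\mathbb E\|\hat h-h\|^2\le\big(\sqrt{n-|\mathcal S|}+\varepsilon\big)^2+o(1).
$$

Take $|\mathcal S|=D_{k(E-1)}$ and $\varepsilon=1/(4n^{3/2})$. ∎

## D. Proofs of Theorem 3.4(b) and Corollary 3.5

### D.1. Preliminary

**Lemma D.1.** *Observe inner products of a standard Gaussian vector with at most $\nu$ vectors, each chosen from the earlier observations. Let $V$ be their span. Given the observations, the Gaussian has covariance $P_{V^\perp}$. The squared norm of its projection onto $V$ is stochastically dominated by $\chi^2_\nu$.*

*Proof.* Orthonormalize the vectors as they arrive, discarding dependent ones. By induction, the component orthogonal to those already used is conditionally standard Gaussian. Each new coordinate is therefore standard normal and independent of the past. ∎

Let $X_j\subseteq\mathbb R^d$ be the span of the offsets from $w$ of the backward passes on batch $j$.

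**Lemma D.2.** $\displaystyle W\le\sum_j\mathbb E\|P_{X_j}v_j\|^2+\frac{(2q+1)nE}{d}.$

*Proof.* Condition on the seed, the schedule and all $g_j$. Each response is then a known affine function of one $A_j$. By Lemma D.1, the $A_j$ are independent given the responses. Their covariances are $\frac2{d+1}P_{Y_j}$, where $Y_j$ is the space of symmetric matrices annihilated by all measurements made on $A_j$.

Let $T_j(A)=Av_j$. This map has operator norm at most one. The conditional mean minimizes squared error, so

$$
\mathbb E\|\hat h-h\|^2\ge\frac2{d+1}\sum_j\mathbb E\|T_jP_{Y_j}\|_{\rm HS}^2,
$$

where HS denotes the Hilbert–Schmidt norm.

The backward passes annihilate exactly the space $Y_j'$ of symmetric matrices supported on $X_j^\perp$. Using an orthonormal basis of $X_j^\perp$ whose first vector is parallel to $P_{X_j^\perp}v_j$, we get

$$
\|T_jP_{Y_j'}\|_{\rm HS}^2=\frac{d-\dim X_j+1}{2}\,\|P_{X_j^\perp}v_j\|^2.
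$$

The space $Y_j$ has codimension at most $qE$ in $Y'_j$. Passing to it lowers the squared norm by at most $qE$. Since $\dim X_j\le E$, batch $j$ contributes at least $1-\mathbb E\|P_{X_j}v_j\|^2-(2q+1)E/d$ to the error. ∎

**Lemma D.3.** *Let $g_1,\dots,g_s$ be independent $N(0,I/d)$ vectors, and put $v_r=g_r/\|g_r\|$. For each $\xi\in\{0,1\}^\Lambda$ and each $r$, suppose $X_r(\xi)$ lies in the span of $\nu$ vectors chosen successively. Each may depend on $\xi$, on $g_1,\dots,g_{r-1}$, and on the inner products of $g_r$ with the vectors already chosen. Then*

$$
\mathbb E\max_\xi\sum_{r=1}^s\|P_{X_r(\xi)}v_r\|^2\le\frac{6\Lambda+s(3\nu+8)}{d}.
$$

*Proof.* Put $F(\xi)=d\sum_r\|P_{X_r(\xi)}g_r\|^2$. Apply Lemma D.1 to each $g_r$, conditionally on its predecessors. Since $\mathbb E\exp(\chi_\nu^2/4)=2^{\nu/2}$, we obtain $\mathbb E\exp(F(\xi)/4)\le2^{s\nu/2}$. Jensen's inequality gives

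$$
\mathbb E\max_\xi F(\xi)\le4\ln\sum_\xi\mathbb E\exp(F(\xi)/4)\le(4\ln2)(\Lambda+s\nu/2).
$$

Next, $\|P_Xv_r\|^2\le2\|P_Xg_r\|^2+\mathbb I\{\|g_r\|^2<1/2\}$. By Chebyshev's inequality, the last event has probability at most $8/d$. The claim follows because $8\ln2<6$. ∎

### D.2. Proof of Theorem 3.4(b)

Fix a chain $\mathcal C=\{j_1\prec\dots\prec j_s\}$. Condition on the seed, all Hessians, and all $g_i$ with $i\notin\mathcal C$.

For each string $\xi\in\{0,1\}^{bd(E-1)}$, run every epoch after the first from the memory state that $\xi$ prescribes. This state need not be the one the previous epoch would have produced. Where the algorithm is undefined, extend it arbitrarily within its query budget. Let $X_j(\xi)$ be the resulting spans. The real run is one of these runs.

Fix $\xi$. In every epoch, each batch visited before $j_r$ is either outside $\mathcal C$ or one of $j_1,\dots,j_{r-1}$. Therefore $g_{j_1},\dots,g_{j_{r-1}}$ determine the algorithm's configuration at the start of all $E$ visits to $j_r$.

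Within these visits, each forward pass preceding the backward pass reveals one inner product with $g_{j_r}$, because $A_{j_r}$ is fixed. These at most $qE$ inner products determine all $E$ backward offsets. Lemma D.3 thus applies with $\nu=E(q+1)$. Each summand is also at most one, so

$$
\sum_{j\in\mathcal C}\mathbb E\|P_{X_j}v_j\|^2\le\min\{|\mathcal C|,6b(E-1)\}+|\mathcal C|\,\frac{3E(q+1)+8}{d}.
$$

Sum over a chain partition attaining (2) for $k=6b(E-1)$, and apply Lemma D.2. The remainder is $n(5qE+4E+8)/d$, which is at most $8nE(q+1)/d$ for $E\ge2$. ∎

### D.3. Proof of Corollary 3.5

The upper bound is Theorem 3.4(a), with $\mathcal S$ the set of all batches.

For the lower bound, project the output onto the ball of radius $3n$. On instances satisfying Assumption 3.1 this ball contains $h$, so the error does not increase. As in C.3, the Gaussian model then gives $W\ge n-1/4-o(1)$. Since $D_k$ is an integer, (4) forces $D_{6b(E-1)}=n$ for large $d$. This means $6b(E-1)\ge\ell$. ∎

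## E. Proofs of Theorems 4.1 and 4.2

### E.1. Proof of Theorem 4.1

Generate the second order by sorting independent uniform times $\tau_j\in[0,1]$. For $0<p<1$, put

$$
\psi_j(p)=\mathbb E\big[\|P_{X_j}v_j\|^2\mid\tau_j=1-p\big],\qquad U=\{i:\tau_i>1-p\}.
$$

Let $X_j^*$ be the span obtained if $\tau_j$ alone is reset to $1-p$. The pair $(X_j^*,v_j)$ is independent of $\tau_j$, so

$$
\mathbb E\sum_{j\in U}\|P_{X_j^*}v_j\|^2=p\sum_j\psi_j(p).
$$

All these modified runs share the same first epoch and the same carried string. In the run for $j\in U$, only batches outside $U$ precede $j$ in the second epoch.

Condition on the times, the seed, the Hessians and the gradients outside $U$. List $U$ in the order of the first epoch. As in D.2, Lemma D.3 applies with $\Lambda=bd$ and $\nu=2(q+1)$. Since $\mathbb E|U|=pn$,

$$
\sum_j\psi_j(p)\le\min\{n,6b/p\}+n(6q+14)/d.
$$

The integral of the first term over $p\in(0,1)$ is at most $6b(1+\ln n)$. Lemma D.2 completes the proof. ∎

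### E.2. Proof of Theorem 4.2

For a square matrix $N$, let $\chi(N)$ be the largest rank of a submatrix $N[J,J']$ with $J\cap J'=\emptyset$.

**Lemma E.1.** *If $N$ is strictly triangular in some order, then $\operatorname{rank}N\le6\chi(N)$.*

*Proof.* Write $\chi=\chi(N)$. If $\chi=0$, then $N=0$. Otherwise choose disjoint sets $J,J'$ of size $\chi$ with $N[J,J']$ invertible. Let $K$ contain the remaining indices, and put

$$
G=N[K,J']\,N[J,J']^{-1}N[J,K].
$$

For distinct $i,j\in K$, the matrix $N[J\cup\{j\},J'\cup\{i\}]$ is singular by maximality. Its Schur complement vanishes, so $G[j,i]=N[j,i]$.

Thus $G$ is triangular of rank at most $\chi$, and so has at most $\chi$ nonzero diagonal entries. Hence $\operatorname{rank}N[K,K]\le2\chi$. Restoring $2\chi$ rows and $2\chi$ columns adds at most $4\chi$ to the rank. ∎

**Segments.** Generate each order by sorting independent uniform times. Divide $[0,1]$ into $m=\lceil\sqrt{n/\ln n}\,\rceil$ equal intervals. This cuts each epoch into $m$ segments. Say that two batches *collide* if they share a segment in at least two epochs.

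The number of batches colliding with a given one is binomial, with mean at most $n\binom E2/m^2\le\binom E2\ln n$. A binomial variable $B$ satisfies $\Pr(B\ge R)\le2^{-R}$ whenever $R\ge6\,\mathbb EB$. By a union bound, with probability at least $1-n^{-3}$, every batch collides with fewer than $3E(E-1)\ln n$ others.

Fix orders with this property, and a streaming summary of size $k$ that serves $R$ batches. Greedy selection gives a set $\mathcal A$ of served batches with no collisions and

$$
|\mathcal A|\ge R/(3E^2\ln n). \tag{6}
$$

**A low-rank identity.** The subspaces held at the starts of all segments have a sum of dimension at most $r=kmE$. Argue as in C.2 with segments in place of epochs, and restrict to the coordinates in $\mathcal A$. This gives an $\mathcal A\times\mathcal A$ matrix

$$
M=I+\sum_{e=1}^EN_e,\qquad\operatorname{rank}M\le r.
$$

Here $N_e[j,i]\ne0$ only if $i<_ej$ and the two batches share a segment of epoch $e$. So $N_e$ is strictly triangular in the order of epoch $e$, and is block diagonal over that epoch's segments.

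**Isolating one epoch.** Fix $e$, and choose disjoint $J,J'$ attaining $\chi(N_e)$. Color each segment of the other epochs red or blue, independently and uniformly. Keep a row in $J$ if all its other $E-1$ segments are red. Keep a column in $J'$ if all its other segments are blue.

A kept row and a kept column are distinct and share no segment outside epoch $e$. Hence $M$ and $N_e$ agree on the kept submatrix, whose rank is therefore at most $r$.

Within one block of $N_e$, distinct batches have distinct segments in every other epoch, because they do not collide. The rows and columns of that block are thus kept independently, each with probability $2^{1-E}$. Sampling rows retains at least this fraction of the rank in expectation, as one sees by fixing a row basis. Sampling columns afterwards does the same. Ranks add over blocks, so

$$
4^{1-E}\chi(N_e)\le r.
$$

By Lemma E.1,

$$
|\mathcal A|=\operatorname{rank}I\le r+6E\,4^{E-1}r\le2E\,4^Er.
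$$

Combining this with (6), $r=kmE$ and $m\le2\sqrt{n/\ln n}$ gives $R\le12E^44^Ek\sqrt{n\ln n}$. ∎
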